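# The Price of Transformed Labels in Tree Ensembles for Selectivity Estimation with IN Clauses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lightweight selectivity estimators fit a sum of regression trees to the logarithm of the selectivity, and are judged by a high percentile of their q-error. We ask what the logarithm costs in model size once queries carry IN clauses on joined tables. We study all transforms $k\mapsto k^\alpha$ between the logarithm ($\alpha=0$) and raw labels ($\alpha=1$), for trees that split on decimal-encoded IN lists, per-table selectivities and sample bitmaps. In the worst case over relations and workloads, the limiting fraction of queries on which polynomial-size ensembles can keep q-error bounded is $0$ for $\alpha<1/2$ and exactly $\alpha$ for $1/2\le\alpha\le1$. For a fixed chunk size and a fixed number of IN clauses, any smaller fraction is reached with $O(N)$ leaves on $N$ rows. Any larger fraction needs $N^{\Omega(\log N/\log\log N)}$ leaves on an explicit workload over a two-table key join, and $N^{O(\log N)}$ leaves suffice for every fraction below one. The results are asymptotic and independent of the training method.

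## 1. INTRODUCTION

A query optimizer consults its selectivity estimator many times per query, so the estimator has to be small. Gradient boosted trees meet this requirement on range predicates [8]. Dutt, Wang, Narasayya and Chaudhuri [7] extended them to joins with IN clauses, and trained them toward a q-error of at most 10 on 95% of the queries.

### 1.1 Label transforms in selectivity models

Both designs train on log-transformed labels, because a relative error in selectivity is an absolute error in its logarithm. But the transform also decides how the trees combine. With raw labels their contributions add, and with log labels they multiply. An IN clause is a union, so its selectivity is a sum.

It is not obvious that this mismatch matters. The model may be off by a factor of 10, and on 5% of the queries it may be arbitrarily wrong. We therefore ask: *for a given label transform, which q-error percentiles can an ensemble of reasonable size control?*

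### 1.2 Contributions

We answer this question for the Box–Cox transforms [4] with exponent $\alpha\in[0,1]$ and the features of [7], in the worst case over relations and workloads. The answer is the threshold

$$p^*(\alpha)=\begin{cases}0,&0\le\alpha<1/2,\\ \alpha,&1/2\le\alpha\le1.\end{cases}$$

**Linear size below the threshold.** Fix the number of IN clauses and the chunk size of their encoding. For every $p<p^*(\alpha)$, every $N$-row relation and every workload, $O(N)$ leaves give constant q-error on a fraction $p$ of the queries (Theorem 1).

**Superpolynomial size above it.** Our main result concerns a two-table key join and an explicit workload. For every $p>p^*(\alpha)$, covering a fraction $p$ of this workload takes $N^{\Omega(\log N/\log\log N)}$ leaves, even if the q-error may be a small power of $N$ (Theorem 3). On this join, raw labels admit an exact model of linear size. With log labels, every polynomial-size model has polynomially large *median* q-error. A polynomial-size model can meet a constant 95th-percentile target only if $\alpha\ge0.95$.

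**A nearly matching construction.** With the clause count and chunk size again fixed, $N^{O(\log N)}$ leaves suffice for any fixed $\alpha$, any fixed q-error above one and any fixed $p<1$ (Theorem 2). The exponent in the lower bound is therefore tight up to a factor $O(\log\log N)$.

**Organization.** Section 2 lists the results we use, and Section 3 defines the problem. Section 4 gives the constructions. Section 5 proves the lower bound and discusses its scope. Section 6 reviews related work, and Section 7 concludes.

## 2. BACKGROUND

The *average sensitivity* of a Boolean function of $t$ bits is the expected number of bits whose flip changes its value at a uniform input.

**Fact A** [21]. *If $g$ is a real polynomial of degree at most $D$ in $t$ bits, the test $g\ge0$ has average sensitivity at most $8D\sqrt t$.* Since [21] is a recent preprint, the appendix includes a proof.

**Fact B** (switching lemma [13]; see [20, §4.4]). *Leave each variable of a width-$w$ CNF free with probability $\rho$ and otherwise fix it to a uniform bit, all independently. The result has a decision tree of depth at most $D$, except with probability $(C_0\rho w)^D$, where $C_0$ is an absolute constant.*

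**Fact C** (Spitzer–Baxter identity; see [9, §XVIII.3]). *Let $S_j$ be the partial sums of i.i.d. real variables, and let $\tau$ be the first $j$ with $S_j>0$. For $\theta>0$,*

$$\sum_{j\ge1}\frac1j\,\mathbb E[e^{-\theta S_j};S_j>0]=-\ln\kappa(\theta),\qquad \kappa(\theta)=1-\mathbb E[e^{-\theta S_\tau};\tau<\infty].$$

**Fact D** (see [2, Ch. VIII]). *For $1/2\le\alpha<1$, let $\xi$ be strictly stable of index $1/\alpha$ with no positive jumps (Gaussian when $\alpha=1/2$). A sum of $k$ independent copies is distributed as $k^\alpha\xi$, and $\Pr[\xi>0]=\alpha$.*

## 3. PROBLEM DESCRIPTION

### 3.1 Notations

Let $T$ be a relation, possibly a join result, with $N\ge2$ rows and $d$ categorical attributes. A query $q$ is a conjunction of one IN clause per attribute. Its selectivity $act(q)$ is the number of qualifying rows, raised to 1 if there are none. A *workload* is a distribution on queries.

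A query is described by the features of [7]:

1. **Query features.** Each IN list is written as a bitmap and cut into chunks of $b$ bits. Each chunk is read as an integer.
2. **Selectivity features.** These are the selectivities of the filters on the base tables, which we take to be exact.
3. **Sample-bitmap features.** For each row in a fixed sample of a base table, one bit says whether the row passes that table's filter.

A tree compares one feature with a constant at each internal node and stores a real number at each leaf. An *ensemble* $F$ is a sum of trees, and its size is its total number of leaves. Depths and leaf values are unrestricted.

### 3.2 Problem Statement

Let $\phi_0(k)=\ln k$, and $\phi_\alpha(k)=k^\alpha$ for $0<\alpha\le1$. An ensemble for exponent $\alpha$ predicts $\phi_\alpha(act(q))$, and its estimate is

$$est(q)=\max\{1,e^{F(q)}\}\ \text{ if }\alpha=0,\qquad est(q)=\max\{1,F(q)\}^{1/\alpha}\ \text{ if }\alpha>0.$$

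The q-error is $\max\{est/act,\ act/est\}$. An ensemble *meets the target* $(\eta,p)$ if its q-error is at most $\eta$ with probability at least $p$ under the workload. We seek the least size at which this is possible.

## 4. MODEL CONSTRUCTIONS

Write $I_v(q)\in\{0,1\}$ for the indicator that row $v$ qualifies. A product of $j$ such indicators depends on at most $dj$ chunks, so one tree with at most $2^{bdj}$ leaves computes it.

Both constructions below are random and succeed on each fixed query with probability at least $p$. By averaging, for every workload some outcome meets the target. Both output $F=0$ on empty queries, which decodes correctly, so we consider a query with $k\ge1$ qualifying rows.

### 4.1 Linear size below the threshold

**THEOREM 1.** *Let $1/2\le\alpha<1$ and $p<\alpha$. There is $\eta=\eta(\alpha,p)$ such that, for every relation and workload, an ensemble with at most $2^{bd}N$ leaves meets the target $(\eta,p)$. For $\alpha=1$, an ensemble of this size is exact.*

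PROOF. For $\alpha=1$, take $F=\sum_vI_v$. Otherwise take $F=\sum_v\xi_vI_v$, with independent weights from Fact D. Then $F(q)$ is distributed as $k^\alpha\xi$. The q-error is at most $\eta$ with probability at least $\Pr[\eta^{-\alpha}\le\xi\le\eta^\alpha]$, which tends to $\alpha$ as $\eta$ grows. □

### 4.2 Quasi-polynomial size at every percentile

Give each row an independent standard exponential *clock*. The smallest clock among $k$ rows is distributed as $Z/k$, with $Z$ standard exponential. Define

$$\psi(\theta)=\ln(1/\theta)-\mathbb E\ln(1/Z)\ \text{ if }\alpha=0,\qquad \psi(\theta)=\theta^{-\alpha}/\mathbb EZ^{-\alpha}\ \text{ if }0<\alpha<1.$$

Then $\mathbb E\,\psi(Z/k)=\phi_\alpha(k)$. Algorithm 1 locates the smallest clock with a polynomial of logarithmic degree.

**Algorithm 1** *ClockEnsemble*

Inputs: number of repetitions $R$, grid precision $\gamma$

1. Set $\theta_j=(1+\gamma)^j\gamma/N$ for $0\le j\le G$, where $G$ is least with $\theta_G\ge\ln(1/\gamma)$.
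2. Draw the clocks. Let $N_j$ be the sum of $I_v$ over rows with clock at most $\theta_j$.
3. Set $E_j=\prod_{i=0}^j(1-N_i)$ and $P=\sum_{j=1}^G\psi(\theta_j)(E_{j-1}-E_j)$.
4. Average $R$ independent copies of $P$, and return one tree per monomial in the $I_v$.

**THEOREM 2.** *Fix $0\le\alpha<1$, $\eta>1$, $p<1$, $b$ and $d$. For every relation and workload, an ensemble with $N^{O(\log N)}$ leaves meets the target $(\eta,p)$.*

PROOF. Choose $R$ so that the average of $R$ copies of $\psi(Z/k)$ decodes to within a factor $\sqrt\eta$ of $k$ with probability at least $(1+p)/2$. The law of large numbers provides $R$, and by scaling it does not depend on $k$. Choose $\gamma$ with $1+\gamma\le\sqrt\eta$ and $3\gamma R\le(1-p)/2$.

In one repetition, let $Y$ be the smallest qualifying clock. The events $Y\le\theta_0$ and $Y>\theta_G$ each have probability at most $\gamma$. Given that the second smallest qualifying clock equals $y$, the density of $Y$ is decreasing on $[0,y]$. So $y\le(1+\gamma)Y$ also has probability at most $\gamma$.

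Outside these three events, the first nonzero $N_j$ equals 1. Then $E_i=1$ for $i<j$ and $E_i=0$ for $i\ge j$. Hence $P=\psi(\theta_j)$, where $Y\le\theta_j<(1+\gamma)Y$. If this holds in all repetitions, rounding changes the decoded average by a factor of at most $1+\gamma$. The q-error is therefore at most $\eta$ with probability at least $p$.

There are at most $(N+1)^{G+1}$ monomials, each needing at most $2^{bd(G+1)}$ leaves, and $G=O(\log N)$. □

## 5. LOWER BOUND ON MODEL SIZE

### 5.1 A hard workload

Take two tables with $N=2n$ rows each, where row $v$ has key $v$ and category $v$. Join them on the key. A query with IN lists $C_1,C_2$ then selects $|C_1\cap C_2|$ rows.

Group the categories into $n$ pairs, and put $m=n^{1/3}$ and $H=\ln m$. A query is generated as follows.

1. Draw a *scale* $\lambda\in[1,m]$ with density $1/(H\lambda)$.
2. From each pair, put a uniformly random member into $C_1$.
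3. Independently for each pair, put the same member into $C_2$ with probability $\lambda/n$, and the other member otherwise.

**THEOREM 3.** *Fix $0\le\alpha<1$ and $\delta>0$. There is $c>0$ such that the following holds for all large $n$, and for all chunk sizes, category orders and base-table samples. Under the workload above, every ensemble with at most $n^{c\ln n/\ln\ln n}$ leaves has q-error at most $n^c$ with probability at most $p^*(\alpha)+\delta$.*

Fixing most pairs at random turns a small ensemble into a polynomial of low degree (Section 5.4). The main work is to show that such a polynomial cannot follow $\phi_\alpha(\lambda)$ across many scales. For $\alpha<1/2$, following it forces the polynomial to be nearly constant. For $1/2\le\alpha<1$, it forces the polynomial to be nearly additive, and Fact C then limits the success rate to $\alpha$.

### 5.2 Polynomials across scales

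In Sections 5.2 and 5.3, $(W_\lambda)_{\lambda\ge0}$ is a finite vector of independent Poisson processes with $W_0=0$. All polynomials are real, of degree at most $D$, and $D,H\ge1$.

An *increment of duration $s$* is a copy of $W_s$ that is independent of everything else. The *weight* of events $(\mathcal E_\lambda)$ on a set of scales is $\int\Pr[\mathcal E_\lambda]\,d\lambda/\lambda$ over that set. We write $\Delta_vg(z)=g(z+v)-g(z)$. This operation lowers the degree.

The first lemma says that a short increment rarely moves a polynomial by much, compared with an interval that contains its value.

**LEMMA 1.** *Let $g$ be a polynomial, $I$ an interval, $\ell>0$, and $X$ an increment of duration $0<s\le K$. On $[K,2K]$, the events*

$$g(W_\lambda)\in I\quad\text{and}\quad|\Delta_Xg(W_\lambda)|>\ell$$

*have weight at most $32(|I|/\ell+1)D\sqrt{s/K}$.*

PROOF. Cover $I$ by at most $|I|/\ell+1$ intervals $[a,a+\ell]$. On the event, adding $X$ changes one of the tests $g\ge a$ or $g\le a+\ell$. Fix one such test $h$, and let $\mu(\lambda)=\Pr[h(W_\lambda)\ne h(W_\lambda+X)]$. It suffices to show that $\int_K^{2K}\mu(\lambda)\,d\lambda/\lambda\le16D\sqrt{s/K}$.

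Let $t=\lfloor K/s\rfloor+1$. Take increments $X_1,\dots,X_t$ of duration $s$, and $Y$ of duration $\lambda_0$. For each outcome of these, Fact A applies to the function $u\mapsto h(Y+\sum_iu_iX_i)$ on $\{0,1\}^t$. Taking expectations and dividing by $t$ gives

$$\mathbb E\,\mu(\lambda_0+s\beta)\le8D/\sqrt t,\qquad\beta\sim\mathrm{Bin}(t-1,1/2).$$

Integrate over $\lambda_0\in[0,2K]$. Since $0\le s\beta\le K$, the argument of $\mu$ covers $[K,2K]$ for every $\beta$. So $\int_K^{2K}\mu\le16KD/\sqrt t$. Finally, $1/\lambda\le1/K$ and $t>K/s$. □

The second lemma says that a polynomial cannot stay much smaller than its initial value for long.

**LEMMA 2.** *For $g(0)\ne0$, let $\Phi(g)$ be the weight on $[1,m]$ of the events $|g(W_\lambda)|\le|g(0)|/2$. Then $\Phi(g)=O(D\ln(2DH))$.*

PROOF. We show that either $\Phi(g)\le1$, or some $g'=\Delta_vg$ has $g'(0)\ne0$ and $\Phi(g)\le\Phi(g')+O(\ln(2DH))$. Nonzero constants have $\Phi=0$, so at most $D$ such steps prove the lemma.

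Let $a=|g(0)|$. Call a scale in $[1,m]$ *likely* if its event has probability at least $1/H$. The other scales contribute at most 1 in total. If likely scales exist, pick one, $s$, that is at most twice their infimum. Put $\Lambda=(550DH)^2$, and let $\mathrm{loss}(v)$ be the weight on $[\Lambda s,\infty)$ of the events

$$|g(W_\lambda)|\le a/2\quad\text{and}\quad|\Delta_vg(W_\lambda)|>a/4.$$

Let $X$ be an increment of duration $s$. Summing Lemma 1 over $K=2^i\Lambda s$, $i\ge0$, gives $\mathbb E\,\mathrm{loss}(X)\le550D/\sqrt\Lambda=1/H$. Since $s$ is likely, some value $v$ of $X$ has both $|g(v)|\le a/2$ and $\mathrm{loss}(v)\le1$.

For $g'=\Delta_vg$ we have $|g'(0)|\ge a/2$. Thus $|g'(W_\lambda)|\le a/4$ implies the event counted by $\Phi(g')$. Scales above $\Lambda s$ therefore contribute at most $\Phi(g')+1$ to $\Phi(g)$. Scales in $[s/2,\Lambda s]$ contribute at most $\ln(2\Lambda)$, and lower scales at most 1. □

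### 5.3 Following a fractional power

Fix a polynomial $f$, an exponent $0\le\alpha<1$ and $\eta\ge2$. From now on, implied constants may depend on $\alpha$. Say that $f$ *succeeds* at scale $\lambda$ if

$$f(W_\lambda)\in J_\lambda:=[\phi_\alpha(\lambda/\eta),\ \phi_\alpha(\lambda\eta)].$$

The next lemma shows that one noticeable difference at the origin rules out success at almost all higher scales.

**LEMMA 3.** *Let $r\in\{1,2\}$, $\alpha<r/2$, $B\ge\eta$ and $1\le s\le m$. Suppose that increments $X_1,\dots,X_r$, each of duration in $(0,Bs]$, satisfy*

$$\Pr\big[|\Delta_{X_1}\cdots\Delta_{X_r}f(0)|\ge s^\alpha/B\big]\ge1/B.\tag{1}$$

*Then success has weight $O(D\ln(2DH)+\ln B)$ on $[s,m]$.*

PROOF. Put $a=s^\alpha/B$ and $g=\Delta_{X_1}\cdots\Delta_{X_r}f$. Let $K\ge Bs$. All the $J_\lambda$ with $\lambda\in[K,2K]$ lie in one interval $I$ of length $2BK^\alpha$. For $\alpha=0$ this uses $\ln(2\eta^2)\le2\eta$. Set

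$$\sigma=\big(4B^2(K/s)^\alpha\big)^{1/r}\ge1,\qquad\text{so that}\qquad|I|/\sigma^r=a/2.$$

Apply Lemma 1 to $f$, $I$ and $X_1$, with $\ell=|I|/\sigma$. If $r=2$, condition on $X_1$ and apply it again to $\Delta_{X_1}f$, the interval $[-|I|/\sigma,|I|/\sigma]$ and $X_2$, with $\ell=|I|/\sigma^2$. In both cases, the events "success and $|g(W_\lambda)|>a/2$" have weight on $[K,2K]$ at most

$$160\,\sigma D\sqrt{Bs/K}\ \le\ 640\,B^3D\,(s/K)^{1/2-\alpha/r}.$$

The last exponent is positive. Summing over $K=2^i\Lambda s$, for a suitable $\Lambda=(BD)^{O(1)}\ge B$, bounds their weight on $[\Lambda s,\infty)$ by $1/B$.

This weight is an average over the $X_i$. By (1), we can fix their values so that $|g(0)|\ge a$ and the weight is at most 1. Success on $[s,m]$ then has weight at most $\ln\Lambda+1+\Phi(g)$, and Lemma 2 applies. □

We also need a bound for ordinary random walks. Write $H_M=\sum_{j\le M}1/j$.

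**LEMMA 4.** *For partial sums $S_j$ of i.i.d. real variables and $0<a\le a'$,*

$$\sum_{j\le M}\frac1j\Pr[a\le S_j\le a']\le\ln(a'/a)+2\ln H_M+2.$$

PROOF. Let $\theta_1=1/(a'H_M)$ and $\theta_2=H_M/a$. For every real $y$,

$$\mathbf 1[a\le y\le a']\le(e^{-\theta_1y}-e^{-\theta_2y})\mathbf 1[y>0]+2/H_M.$$

By Fact C, the sum is at most $\ln(\kappa(\theta_2)/\kappa(\theta_1))+2$. The function $\kappa$ is concave and $\kappa(0)\ge0$, so $\kappa(\theta_2)/\kappa(\theta_1)\le\theta_2/\theta_1$. □

**PROPOSITION 1.** *For every integer $M\ge3$, the weight of success on $[1,m]$ is at most*

$$p^*(\alpha)H+O\Big(D\ln(2DH)+\ln(\eta M)+H\,\frac{\ln(\eta\ln M)}{\ln M}\Big).$$

PROOF. Put $B=4\eta M^2$.

*Case $\alpha<1/2$.* Let $s^*$ be the infimum of the $s\in[1,m]$ for which (1) holds with $r=1$ and duration $s$. If there are none, let $s^*=m$. Lemma 3 bounds the weight on $[s^*,m]$, since its bound is uniform in $s$.

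For $\lambda<s^*$, we have $|f(W_\lambda)-f(0)|<\lambda^\alpha/B$ except with probability $1/B$. The exceptions have weight at most $H/B$. Otherwise, success requires

$$\tfrac12(\lambda/\eta)^\alpha\le f(0)\le2(\lambda\eta)^\alpha\ \text{ if }\alpha>0,\qquad|f(0)-\ln\lambda|\le1+\ln\eta\ \text{ if }\alpha=0.$$

Either condition confines $\ln\lambda$ to an interval of length $O(\ln\eta)$. This proves the first case.

*Case $1/2\le\alpha<1$.* Define $s^*$ in the same way, now asking that (1) hold with $r=2$ and durations $s$ and $js$ for some $1\le j<M$. Lemma 3 again handles $[s^*,m]$. Let $\pi(\lambda)$ be the success probability at any scale $\lambda\ge1$. It remains to bound $U=\int_1^{s^*}\pi(\lambda)\,d\lambda/\lambda$.

Fix $1\le s<s^*$ and write $u=s^\alpha$. Put $X_i=W_{is}-W_{(i-1)s}$ and $S_j=\sum_{i\le j}(f(X_i)-f(0))$. The summands of $S_j$ are i.i.d., and telescoping gives

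$$f(W_{js})-f(0)-S_j=\sum_{i=1}^{j-1}\Delta_{X_{i+1}}\Delta_{W_{is}}f(0).$$

Condition (1) fails for each term. So, except with probability $M/B$, the right side has absolute value at most $Mu/B\le u/(4\eta)$ for all $j\le M$. In that event, success at scale $js$ implies

$$\frac{3u}{4\eta}\le f(0)+S_j\le\frac54\,\eta M^\alpha u.$$

There are three possibilities for $s$.

- If $|f(0)|\le u/(4\eta)$, success puts $S_j$ in $[u/(2\eta),\,2\eta M^\alpha u]$.
- If $|f(0)|\ge4\eta M^\alpha u$, success puts $-\mathrm{sgn}(f(0))\,S_j$ in $[|f(0)|/2,\,3|f(0)|/2]$.
- Otherwise, $\ln s$ lies in a fixed interval of length $O(\ln(\eta M))$.

In the first two, the endpoints have ratio at most $4\eta^2M^\alpha$. Lemma 4 and $H_MM/B\le1$ then give

$$\sum_{j\le M}\frac{\pi(js)}j\le\alpha\ln M+O(\ln(\eta\ln M)).$$

In the third, the sum is at most $H_M$. Now integrate against $ds/s$ over $[1,s^*]$. For each $j\le M$, a change of variable gives $\int_1^{s^*}\pi(js)\,ds/s\ge U-\ln M$. Hence

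$$H_M(U-\ln M)\le H\big(\alpha\ln M+O(\ln(\eta\ln M))\big)+H_M\cdot O(\ln(\eta M)).$$

Dividing by $H_M\ge\ln M$ completes the proof. □

### 5.4 From ensembles to polynomials

PROOF OF THEOREM 3. Let $0<c<1$, and let $F$ have $L\le n^{c\ln n/\ln\ln n}$ leaves. Let $x,y\in\{0,1\}^n$ record which member of each pair is in $C_1$ and in $C_2$. Put $z_i=\mathbf 1[x_i=y_i]$, so that $|C_1\cap C_2|=\sum_iz_i$. The vector $y$ is uniformly distributed.

*Each leaf is close to a narrow CNF.* Both selectivity features always equal $n$. Every other feature depends on $x$ alone or on $y$ alone. Each bitmap or sample bit for $C_2$ is a literal of $y$ or a padding constant.

Evaluate a split on a chunk of $C_2$ from the most significant bit, stopping at the first disagreement with the threshold. At each newly read variable, only one value lets the evaluation continue. So the split is still undecided after $w$ variables with probability at most $2^{-w}$.

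Take $w=\lceil\log_2(Ln)\rceil=O(\ln^2n)$, and cut every such evaluation off after $w$ variables. This changes the ensemble's output with probability at most $1/n$. Each leaf indicator is now a function of $x$ times a width-$w$ CNF in $y$.

*A restriction lowers the degree.* The workload can equivalently be generated as follows. Draw $x$, and declare each pair *free* with probability $\rho=n^{-1/6}$. Set $z_i=0$ on the other pairs. Then draw $\lambda$, and set $z_i=1$ on each free pair with probability $\lambda/(\rho n)$.

The fixed coordinates of $y$ form a restriction as in Fact B. For large $n$ we have $C_0\rho w\le n^{-1/7}$. Take

$$D=\lceil7(1+c\ln n/\ln\ln n)\rceil.$$

Except with probability $Ln^{-D/7}\le1/n$, every restricted CNF has a decision tree of depth at most $D$. Given $x$ and the free set, the ensemble is then a polynomial $f$ of degree at most $D$ in the free $z_i$. This polynomial does not depend on $\lambda$.

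A Bernoulli variable and a Poisson variable with the same mean $\nu$ can be coupled to differ with probability at most $\nu^2$. So we may replace the free $z_i$ by $W_\lambda$, with rate $1/(\rho n)$ per coordinate. This costs at most $\lambda^2/(\rho n)\le n^{-1/6}$ in probability.

*Accurate estimates are successes.* Put $\eta=2n^c$. By Chebyshev's inequality, $\sum_iz_i\notin[\lambda/2,2\lambda]$ has probability at most $4/\lambda$ at scale $\lambda$, and so at most $4/H$ overall. Also, $\Pr[\lambda\le\eta]\le3c+o(1)$.

Outside these two events, q-error at most $n^c$ forces $1<\lambda/\eta\le est\le\lambda\eta$, and hence $F\in J_\lambda$.

Apply Proposition 1 to each restricted polynomial with $M=\lceil n^{\sqrt c}\rceil$, and divide by $H=\frac13\ln n$. Its three error terms become $O(c)$, $O(\sqrt c)$ and $O(\sqrt c)$, up to $o(1)$. The probability of q-error at most $n^c$ is therefore at most $p^*(\alpha)+O(\sqrt c)+o(1)$. Choosing $c$ small proves the theorem. □

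### 5.5 Practical considerations

**Scope.** Theorem 3 holds regardless of the loss function, the number of training examples and the accuracy of their labels. It is asymptotic, and we report no experiments. Its two IN lists are strongly dependent, unlike those of the data-centric generator in [7], so it does not conflict with the accuracy measured there. Our constructions grow with $N$ and are not proposed as deployable models.

**One IN clause is easy.** Let $d=b=1$, and sort the categories by their smallest clock. A chain with at most $N+1$ leaves finds the first category present in the list, and with it the smallest qualifying clock. Averaging $R$ chains meets any target of Theorem 2 with $O(N)$ leaves. The superpolynomial cost arrives with the second IN clause.

**The role of the sign.** For $\alpha>0$, one could decode $|F|$ in place of $F$. For $\alpha\ge1/2$, the proof of Theorem 1 then reaches every $p<1$, because $\xi\ne0$ almost surely. For $\alpha<1/2$, applying Theorem 3 to $F$ and to $-F$ still bounds the success probability by $2\delta$. The barrier at the square root thus survives this change.

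## 6. RELATED WORK

The model design we analyze is that of [7, 8]. Theoretical work on learned selectivity has largely studied generalization from training queries under additive error [14, 24].

The closest size lower bounds are those of Zeighami and Shahabi [25] for learned cardinality estimators, and of Liu and Wang [18] for per-table join summaries. These are information-theoretic, so they cannot exceed the cost of storing the data. Theorem 3 concerns a specific model class, and is superpolynomial in the size of one fully known relation. Tan, Agarwal and Yu [22] prove statistical lower bounds for fitting single trees to additive functions. Sums of trees represent such functions easily, and our obstruction comes from the transform. We know of no earlier result that relates a label transform to the attainable error percentile.

Theorem 1 uses Indyk's stable sketches [15], in the skewed form studied by Li [17]. Theorem 2 combines Cohen's exponential clocks [5] with the isolating polynomials of Beigel, Reingold and Spielman [1] and Tarui [23].

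The closest relatives of Section 5 are the lower bounds on the probabilistic degree of OR [19, 12, 3], from which we take the idea of a log-uniform scale. Those bounds require exact Boolean outputs. They give degree about $\sqrt{\log n}$ in general, and nearly $\log n$ for products of affine forms. Proposition 1 treats arbitrary polynomials whose outputs need only fall in wide, moving intervals, and it identifies the optimal success rate.

The block argument in Lemma 1 adapts an argument of Peres (see [20, §5.5]). Differencing is a standard tool for polynomial anti-concentration [6], a subject closely tied to sensitivity [16] and recently advanced in [10]. Lemma 4 is an estimate of the kind used for harmonic renewal measures [11].

## 7. CONCLUSION

The label transform limits what a tree ensemble can represent. For joins with IN clauses and the features of [7], polynomial-size ensembles can guarantee bounded q-error up to the fraction $\alpha$ of every workload when $\alpha\ge1/2$. They can guarantee it on no positive fraction when $\alpha<1/2$, which includes the logarithm. Above this threshold the required size is quasi-polynomial.

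Three questions remain open: removing the $\log\log N$ gap, extending the lower bound to arbitrary per-table features, and determining the cost on data-centric workloads.

## 8. REFERENCES

[1] R. Beigel, N. Reingold, and D. Spielman. The perceptron strikes back. In *Structure in Complexity Theory*, 1991.

[2] J. Bertoin. *Lévy Processes*. Cambridge University Press, 1996.

[3] S. Bhandari, P. Harsha, T. Molli, and S. Srinivasan. On the probabilistic degree of OR over the reals. In *FSTTCS*, 2018.

[4] G. E. P. Box and D. R. Cox. An analysis of transformations. *J. Royal Stat. Soc. B*, 1964.

[5] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *JCSS*, 1997.

[6] K. Costello, T. Tao, and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.*, 2006.

[7] A. Dutt, C. Wang, V. Narasayya, and S. Chaudhuri. Efficiently approximating selectivity functions using low overhead regression models. *PVLDB*, 13(11), 2020.

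[8] A. Dutt, C. Wang, A. Nazi, S. Kandula, V. Narasayya, and S. Chaudhuri. Selectivity estimation for range predicates using lightweight models. *PVLDB*, 12(9), 2019.

[9] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

[10] A. Grebennikov. Optimal bound for the polynomial Littlewood–Offord problem. arXiv:2610.08708, 2026.

[11] P. Greenwood, E. Omey, and J. Teugels. Harmonic renewal measures. *Z. Wahrsch. Verw. Gebiete*, 1982.

[12] P. Harsha and S. Srinivasan. On polynomial approximations to AC⁰. *Random Structures & Algorithms*, 2019.

[13] J. Håstad. Almost optimal lower bounds for small depth circuits. In *STOC*, 1986.

[14] X. Hu et al. Selectivity functions of range queries are learnable. In *SIGMOD*, 2022.

[15] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *JACM*, 2006.

[16] D. Kane. The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, 2014.

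[17] P. Li. Compressed counting. In *SODA*, 2009.

[18] T. Liu and C. Wang. Understanding the hardness of approximate query processing with joins. arXiv:2010.00307, 2020.

[19] R. Meka, O. Nguyen, and V. Vu. Anti-concentration for polynomials of independent random variables. *Theory of Computing*, 2016.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, September 2026.

[22] Y. S. Tan, A. Agarwal, and B. Yu. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. arXiv:2110.09626, 2021.

[23] J. Tarui. Probabilistic polynomials, AC⁰ functions and the polynomial-time hierarchy. *Theoretical Computer Science*, 1993.

[24] P. Wu, H. Xu, R. Marcus, and Z. Ives. A practical theory of generalization in selectivity learning. arXiv:2409.07014, 2024.

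[25] S. Zeighami and C. Shahabi. Towards establishing guaranteed error for learned database operations. arXiv:2411.06243, 2024.

## APPENDIX: PROOF OF FACT A

The result is due to [21]. The argument below is reconstructed from our recollection of that work, and we claim no credit for it.

Work on $\{-1,1\}^t$, and add a small positive constant to $g$ so that it has no zeros and the test is unchanged. Let $h=\mathrm{sgn}\,g$, with average sensitivity $\mathrm{AS}$. Use the inner product $\langle u,v\rangle=\sum_x|g(x)|u(x)v(x)$.

Let $\Pi_k$ project onto the polynomials of degree at most $k$ that are orthogonal to all those of lower degree. It has rank $\binom tk$. Put $A=\sum_k(k-t/2)\Pi_k$.

Write matrices in the basis of normalized point masses, and let $\|\cdot\|^2$ be $2^{-t}$ times the sum of squared entries. Let $m_j$ be the part of $\|A\|^2$ from entries at Hamming distance $j$. Then $\sum_jm_j=t/4$.

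*Most of $A$ lies on edges.* Let $X_a$ be multiplication by $x_a$. It is a self-adjoint unitary that raises degree by at most one, so $\Pi_lX_a\Pi_k=0$ for $|l-k|>1$. With $V=e^{i\pi A/2}$, it follows that

$$AX_a-X_aA=\frac{VX_aV^{-1}-V^{-1}X_aV}{2i}.$$

This operator has operator norm at most 1. Its rows give $\sum_{y:\,y_a\ne x_a}A_{xy}^2\le1/4$. So each off-diagonal entry has square at most $1/4$, and summing over $a$ gives $\sum_jjm_j\le t/4$. Hence $\sum_{j\ge2}m_j\le m_0$ and

$$m_1\ge t/4-2m_0.\tag{2}$$

*Little of $A$ lies on the diagonal or on sensitive edges.* Let $Q$ be multiplication by $h(x)x_1\cdots x_t$. Then $\langle Qu,v\rangle=\sum_xx_1\cdots x_t\,g(x)u(x)v(x)$, so $\Pi_lQ\Pi_k=0$ when $k+l+D<t$.

The numbers $\|\Pi_lQ\Pi_k\|^2$ form a distribution on pairs $(k,l)$ with $\mathrm{Bin}(t,1/2)$ marginals. Under it, $Y=k-t/2$ and $Y'=t/2-l$ have the same law, and $Y+D\ge Y'$.

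Let $\omega(y)=y|y|$. For $y\ge y'$ we have $(y-y')^2\le2(\omega(y)-\omega(y'))$. Also, $\omega(y+D)-\omega(y)\le2D|y|+D^2$ and $\mathbb E|Y|\le\sqrt t/2$. Therefore

$$\|AQ+QA\|^2=\mathbb E(Y-Y')^2=\mathbb E(Y+D-Y')^2-D^2\le2D\sqrt t+D^2.$$

The entries of $AQ+QA$ equal $\pm2A_{xy}$ on the diagonal and on edges where $h$ changes. If $m'$ is the part of $m_1$ on those edges, then $4(m_0+m')\le2D\sqrt t+D^2$.

The other edges contribute at most $(t-\mathrm{AS})/4$ to $m_1$. With (2), this gives

$$\mathrm{AS}\le4m'+8m_0\le4D\sqrt t+2D^2.$$

This is at most $6D\sqrt t$ when $D\le\sqrt t$. Otherwise $\mathrm{AS}\le t\le D\sqrt t$. □
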